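# Parametric rates for the occupation-time nearest neighbor density estimator with an unknown mean function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nearest neighbor estimator of the marginal density of a process $X(t)=\mu(t)+e(t)$, computed from $n$ independent trajectories centered at their sample mean. Llop, Forzani and Fraiman proved $\sqrt n$-asymptotic normality for constant $\mu$, but obtained only the rates $n^\gamma$, $\gamma<1/4$, for an unknown function $\mu$. We show that the parametric rate holds for an arbitrary mean function. For a Lipschitz density with $p\ge4$ moments we obtain complete convergence at every rate $n^\gamma$ with $\gamma<p/(2p+2)$. For a twice differentiable density we prove $\sqrt n$-asymptotic normality and a law of the iterated logarithm that is uniform in the number of neighbors. For Gaussian errors, asymptotic normality requires no lower bound on that number.

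*AMS subject classifications:* 62G07, 62G20, 60F15.

*Keywords:* Functional data, local time, nearest neighbors, residual empirical process.

## 1. Introduction

In functional data analysis, roughness of the observed curves is usually smoothed away. For estimating a marginal density, however, roughness is useful. An irregular curve crosses a level many times, and the time it spends near that level is informative enough to give parametric rates.

We consider $n$ independent trajectories of
$$X(t)=\mu(t)+e(t),\qquad t\in T, \tag{1}$$
where $\mu$ is an unknown function and the centered variables $e(t)$ have a common density $f$. The target is $f_{X_t}=f(\cdot-\mu(t))$.

Nearest neighbor density estimators go back to Loftsgaarden and Quesenberry [11], and their strong consistency to Wagner [14]. For one stationary path observed over a growing interval, Castellana and Leadbetter [4] discovered the parametric rate. In that setting Bosq [2] obtained almost sure uniform rates, Bosq and Davydov [3] studied the local time estimator, and Labrador [9] studied the nearest neighbor estimator based on occupation times.

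The closest work is that of Llop, Forzani and Fraiman [10], who adapted Labrador's estimator to model (1). For constant $\mu$ they proved complete convergence at the rates $n^\gamma$, $\gamma<1/2$, and $\sqrt n$-asymptotic normality (their Theorems 2 and 3). For general $\mu$ they subtracted the sample mean curve and obtained the rates $n^\gamma$, $\gamma<1/4$, without a limit law (their Theorem 4 and Remark 7). They later treated random fields [7], obtaining the parametric rate in the stationary case. To our knowledge, that rate has not been established for this estimator with an unknown mean function.

The difficulty is that the sample mean curve is as rough as the data and depends on every trajectory. At a single time, a shift of order $n^{-1/2}$ changes the unnormalized empirical process by about $n^{1/4}$. We prove that, after integration over time, the change is at most $n^{1/(p+1)+\varepsilon}$ under $p>3$ moments and a second moment bound on occupation times. Under the Castellana–Leadbetter condition it is bounded in probability.

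The main tool is a bound on moments of every order (Lemmas 5 and 6) that involves only second moments of occupation times. Its treatment of indices occurring once in a moment expansion is in the spirit of fluctuation averaging for random matrices [6]. Lemma 7 uses the leave-two-out identity familiar from algorithmic stability; see Chen, Syrgkanis and Austern [5].

Section 2 contains the general results and Section 3 the Gaussian case. The proofs are collected in the Appendix.

## 2. Estimating the density function when the mean is unknown

### 2.1. Preliminaries

After rescaling time we take $T=[0,1]$. Integrals in $s$ are over $T$, and $\|\cdot\|_q$ is the $L^q(P)$ norm. Put $I(y,r)=[y-r,y+r]$ and
$$\lambda(A)=\int \mathbb I\{e(s)\in A\}\,ds,\qquad L_r(y)=\frac{\lambda(I(y,r))}{2r},\qquad f_r(y)=EL_r(y).$$
An additional subscript $i$ indicates that a quantity is computed from the $i$th trajectory.

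Fix $t\in T$, and for $x\in\mathbb R$ write $y=x-\mu(t)$. Let
$$N_n(r)=\sum_{i=1}^n\int \mathbb I\{|X_i(s)-\bar X_n(s)+\bar X_n(t)-x|\le r\}\,ds .$$
For a real number $k=k_n\in(0,n)$, define
$$\hat f_{X_t}(x)=\frac{k}{2nH_n(x)},\qquad H_n(x)=\inf\{r\ge0:N_n(r)\ge k\}. \tag{2}$$
This is the estimator (5) of [10]. The infimum makes it unnecessary to assume that the residual curves have local times; we set $k/0=\infty$. The effect of centering will be described by
$$V=\int e(s)\,ds-e(t).$$

### 2.2. General assumptions

Each theorem uses some of the following conditions.

**A1** The $e_i$ are independent copies of a jointly measurable process $e$. Each $e(s)$ has mean zero and the same Lipschitz density $f$, and $E|e(s)|^p<\infty$ for some $p>2$.

**A2** The density $f$ has two bounded derivatives.

**A3** There is $\tau^2<\infty$ such that $\operatorname{var}L_{ck_n/n}(y)\to\tau^2$ for every $c>0$.

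**A4** For almost all $(s,s')$, the pair $(e(s),e(s'))$ has a density $f_{ss'}\le\kappa(s,s')$, where $\iint\kappa<\infty$.

**A5** As $r\to0$, $L_r(y)$ converges in $L^2$ to a limit $\ell(y)$, the local time at $y$. Moreover, $\|\lambda(I)\|_2\le C|I|$ for all intervals $I$ in a neighborhood of $y$.

**Remark 1.** Condition A3 is hypothesis H5 of [10], with $\tau=c_0/2$, written without joint densities. Condition A4 follows from the Castellana–Leadbetter condition, (4) in [10].

Suppose that A4 holds and almost every $f_{ss'}$ is continuous at $(y,y)$. By dominated convergence, $EL_r(y)L_{r'}(y)\to\iint f_{ss'}(y,y)\,ds\,ds'$ as $r,r'\to0$. Hence $L_r(y)$ is Cauchy in $L^2$ and A5 holds. In turn, A5 implies A3 whenever $k_n=o(n)$.

### 2.3. Strong rates, asymptotic distribution and the iterated logarithm

**Theorem 1** (*Strong rates of convergence*)**.** *Assume A1 with $p\ge4$. Let $J$ be a compact set on which $f>0$, and let $n^\beta\le k_n=o(n)$ for some $\beta>(p+2)/(2p+2)$. Suppose that*
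$$\limsup_{n\to\infty}\ \sup_{y\in J}\operatorname{var}L_{ck_n/n}(y)<\infty\quad\text{for every }c>0. \tag{3}$$
*Then there is $K<\infty$ such that*
$$\sum_n P\Big(\sup_{x\in\mu(t)+J}|\hat f_{X_t}(x)-f_{X_t}(x)|>K\frac{k_n}{n}\Big)<\infty .$$

**Remark 2.** For $J=\{y\}$, condition (3) is weaker than A3. A suitable $k_n$ gives $n^\gamma(\hat f_{X_t}(x)-f_{X_t}(x))\to0$ completely, for any $\gamma<p/(2p+2)$. Thus the exponent $1/4$ of [10] becomes $2/5$ with four moments and $1/2$ with all moments, with no further smoothness or dependence assumption.

Theorem 4 of [10] also contains a moment condition, because it requires $n^{2\gamma}\bar e_n(t)\to0$ completely. By the Baum–Katz theorem [1], this is equivalent to a finite moment of order $2/(1-2\gamma)$, which tends to $4$ as $\gamma\uparrow1/4$. Positivity of $f$ is likewise used in [10], to make the radius of order $k_n/n$.

**Theorem 2** (*Asymptotic normality*)**.** *Assume A1–A3, $f(y)>0$, $k_n=o(n^{3/4})$, and one of the following:*

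*(a) $p>3$ and $k_n/n^{1/2+1/(p+1)}\to\infty$;*

*(b) A4 holds and $k_n/\sqrt n\to\infty$.*

*Let $h_n=k_n/(2nf(y))$ and $\sigma_n^2=\operatorname{var}(L_{h_n}(y)+f'(y)V)$. If $\liminf\sigma_n>0$, then*
$$\frac{\sqrt n}{\sigma_n}\big(\hat f_{X_t}(x)-f_{X_t}(x)\big)\xrightarrow{d}\mathcal N(0,1).$$
*If $L_r(y)\to\ell(y)$ in probability as $r\to0$, then*
$$\sigma_n^2\to\tau^2+2f'(y)E[\ell(y)V]+f'(y)^2EV^2 .$$

**Remark 3.** Case (b) covers the whole range of $k_n$ allowed for a constant mean in [10, Theorem 3]. Case (a) needs no dependence condition beyond the one used there. If $e$ has a local time, as assumed in [10], then $L_r(y)\to\ell(y)$ almost surely for almost every $y$.

**Theorem 3** (*Law of the iterated logarithm*)**.** *Assume A1 with $p>3$, A2, A5 and $f(y)>0$. Let $\frac12+\frac1{p+1}<\beta\le\frac34$, and put*
$$\xi=\ell(y)-f(y)+f'(y)V,\qquad \sigma^2=E\xi^2 .$$
*Then, almost surely,*
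$$\sup_{n^\beta\le k\le n^{3/4}}\Big|\hat f_{X_t}(x)-f_{X_t}(x)-\frac1n\sum_{i=1}^n\xi_i\Big|=o\Big(\sqrt{\frac{\log\log n}{n}}\Big). \tag{4}$$
*Consequently, for any $k_n\in[n^\beta,n^{3/4}]$, possibly depending on the data,*
$$\limsup_{n\to\infty}\ \pm\sqrt{\frac{n}{2\log\log n}}\big(\hat f_{X_t}(x)-f_{X_t}(x)\big)=\sigma\quad\text{a.s.}$$

**Remark 4.** When $\sigma>0$, this is the exact almost sure rate. It applies in particular when $k_n$ is chosen by cross-validation within the stated range. If $\mu$ is constant and the curves are not centered, the same proof works with $V=0$, for every $\beta\in(1/2,3/4]$ and without moment assumptions. Thus we also obtain the exact rate in the stationary case.

## 3. Gaussian processes

For Gaussian errors the restriction $k_n/\sqrt n\to\infty$ can be dropped. In particular, $k_n$ may be constant.

**Theorem 4.** *Let $e$ be a measurable centered Gaussian process with unit variance and correlation function $\varrho$, where $\iint(1-\varrho^2)^{-1/2}<\infty$. Put $\bar\varrho=\iint\varrho$. For every $x$ and every positive sequence $k_n=o(n^{3/4})$,*
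$$\sqrt n\big(\hat f_{X_t}(x)-f_{X_t}(x)\big)\xrightarrow{d}\mathcal N\big(0,\ \operatorname{var}\ell(y)+(1-\bar\varrho)f'(y)^2\big).$$

**Remark 5.** The term $(1-\bar\varrho)f'(y)^2$ is the exact cost of centering at the sample mean. The hypothesis holds for the Ornstein–Uhlenbeck process and for the normalized Wiener process $w(s)/\sqrt s$, $0<s<1$, of [10, Example 1]. By Remark 1, Theorems 1–3 also apply to these processes, with every $p$.

## 4. Conclusions

An unknown mean function changes the asymptotic variance of the estimator (2), but the estimator keeps its parametric rate. No regularity of $\mu$ and no sample splitting are needed. The rates in Theorems 2–4 are exact whenever the limiting variance is positive. We do not claim that the dependence on $p$ in Theorem 1, or in the lower bounds on $k_n$, is optimal.

## Appendix

Constants $C$ may change from line to line and do not depend on $n$. A Lipschitz density is bounded, a fact we use throughout. Let $F$ be the distribution function of $f$, and put
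$$Z_i(s)=e_i(s)-e_i(t),\qquad b(s)=\frac1n\sum_{i=1}^n Z_i(s),\qquad M=n^{1/(p+1)} .$$
Then $M^{-p}=M/n$, $\sup_s\|Z_1(s)\|_p<\infty$ and $\int b=\bar V_n$.

Let $\tilde f(r)=N_n(r)/(2nr)$. As in [10,14], we invert the definition of the radius. Since $N_n$ is nondecreasing and right continuous, for every $a>0$,
$$\hat f_{X_t}(x)\ge a\iff\tilde f\Big(\frac{k}{2na}\Big)\ge a. \tag{A.1}$$
Define
$$G_n(c)=\sum_{i=1}^n\int\big[\mathbb I\{e_i(s)\le c+b(s)\}-\mathbb I\{e_i(s)\le c\}-F(c+b(s))+F(c)\big]ds,$$
and let $G_n^-$ be the same expression with strict inequalities. All bounds below for $G_n$ hold for $G_n^-$ with the same proofs. Since
$$X_i(s)-\bar X_n(s)+\bar X_n(t)-x=e_i(s)-b(s)-y,$$
we have
$$\tilde f(r)=\frac1n\sum_{i=1}^nL_{r,i}(y)+\int[f_r(y+b(s))-f_r(y)]\,ds+\frac{G_n(y+r)-G_n^-(y-r)}{2nr}. \tag{A.2}$$
Under A2, Taylor's formula gives $f_r(y)=f(y)+O(r^2)$ and
$$\Big|\int[f_r(y+b(s))-f_r(y)]\,ds-f'(y)\bar V_n\Big|\le Cr|\bar V_n|+C\int b^2 . \tag{A.3}$$

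We use two standard bounds for partial sums $S_n$ of i.i.d. centered variables $Y_i$. If $|Y_1|\le B$ and $EY_1^2\le v$, the maximal form of Bernstein's inequality states that
$$P\Big(\max_{n\le N}|S_n|>\sqrt{2Nvz}+Bz\Big)\le2\exp(-z). \tag{A.4}$$
The Fuk–Nagaev inequality [13] states that
$$P(|S_n|>z)\le C_p\,nE|Y_1|^pz^{-p}+2\exp\{-c_pz^2/(nEY_1^2)\}.$$
Hence, for fixed $\varepsilon>0$ and $n^{-1/2+\varepsilon}\le\delta\le1$,
$$\sup_sP(|b(s)|>\delta)\le Cn^{1-p}\delta^{-p}. \tag{A.5}$$

For a bounded Borel function $\varphi(u,w)$, put
$$\bar\varphi(w)=\int_{\mathbb R}\varphi(u,w)f(u)\,du,\qquad S(\varphi)=\sum_{i=1}^n\int[\varphi(e_i(s),b(s))-\bar\varphi(b(s))]\,ds .$$
Finally, let $\omega(c,\delta)=\|\lambda(I(c,4\delta))\|_2+\delta$.

**Lemma 5.** *Assume A1. Let $q\ge2$ be even and $M/n\le\rho\le\delta\le1$. Suppose that $\varphi$ is $q$ times continuously differentiable in $w$ and*
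$$|\partial_w^j\varphi(u,w)|\le C_0\,\rho^{-j}\,\mathbb I\{|u-w-c|\le5\rho,\ |u-c|\le4\delta\},\qquad 0\le j\le q .$$
*Then $\|S(\varphi)\|_q\le C(M+\sqrt n\,\omega(c,\delta))$, where $C$ depends only on $C_0,q,p$ and $f$.*

**Proof of Lemma 5.** Put $\psi=\varphi-\bar\varphi$. Then $E\psi(e(s),w)=0$ for all $s,w$, and
$$|\partial_w^j\psi(u,w)|\le C\rho^{-j}\big(\mathbb I\{|u-w-c|\le5\rho,\ |u-c|\le4\delta\}+\rho\big). \tag{A.6}$$
Expand
$$ES(\varphi)^q=\sum_{i_1,\dots,i_q}\int_{T^q}E\prod_{a=1}^q\psi(e_{i_a}(s_a),b(s_a))\,ds_1\cdots ds_q .$$
Fix the indices and the times. Let $\mathcal S$ be the set of indices occurring exactly once, and $\mathcal R$ the set of those occurring more than once. Write $E'$ for expectation conditional on $(e_j)_{j\notin\mathcal S}$. Set
$$w_a=\frac1n\sum_{j\notin\mathcal S}Z_j(s_a),\qquad z_j=\frac1n\big(Z_j(s_a)\big)_{a\le q}\in\mathbb R^q,\qquad z_D=\sum_{j\in D}z_j,$$
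and
$$\Phi(v)=\prod_{a=1}^q\psi(e_{i_a}(s_a),w_a+v_a),\qquad v\in\mathbb R^q.$$
The product in the expansion is $\Phi(z_{\mathcal S})$.

Let $D\subsetneq\mathcal S$ and $j\in\mathcal S\setminus D$. The curve $e_j$ enters $\Phi(z_D)$ only through the first argument of one factor, so $E'\Phi(z_D)=0$. Writing $\Delta_z\Phi(v)=\Phi(v+z)-\Phi(v)$, we conclude that
$$E'\Phi(z_{\mathcal S})=E'\Big(\prod_{j\in\mathcal S}\Delta_{z_j}\Big)\Phi(0). \tag{A.7}$$

Split the last expectation according to the value of the set $B=\{j\in\mathcal S:|z_j|_\infty>\rho\}$. Expanding the differences indexed by $B$ leaves at most $2^q$ terms of the form
$$\pm\Big(\prod_{j\in\mathcal S\setminus B}\Delta_{z_j}\Big)\Phi(z_D),\qquad D\subset B .$$
Each term is an integral over a unit cube of a mixed directional derivative of $\Phi$, evaluated within sup-distance $q\rho$ of $z_D$. By Leibniz's rule and (A.6), its modulus is at most
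$$C\,\Pi\prod_{j\in\mathcal S\setminus B}\frac{|z_j|_\infty}{\rho}\big(\mathbb I\{|e_j(s_{a(j)})-\alpha_j|\le(5+q)\rho\}+\rho\big). \tag{A.8}$$
Here $a(j)$ is the position of the index $j$, $\alpha_j=c+w_{a(j)}+(z_D)_{a(j)}$, and
$$\Pi=\prod_{a:\,i_a\in\mathcal R}\big(\mathbb I\{|e_{i_a}(s_a)-c|\le4\delta\}+\rho\big).$$

For each fixed value of $B$, bound the indicator of that value by $\prod_{j\in B}\mathbb I\{|z_j|_\infty>\rho\}$. Neither this product, nor $\Pi$, nor the $\alpha_j$ depend on the curves indexed by $\mathcal S\setminus B$, so we integrate those curves first. By independence and Hölder's inequality, each contributes a factor at most
$$C(n\rho)^{-1}\rho^{1-1/p}=C\rho^{-1/p}/n\le CM/n,$$
because $\rho\ge M^{-p}$. Each $j\in B$ then contributes
$$P(|z_j|_\infty>\rho)\le C(n\rho)^{-p}\le CM/n .$$
Therefore $|E'\Phi(z_{\mathcal S})|\le C(M/n)^{|\mathcal S|}\Pi$.

Now integrate over the times and take expectations. An index of multiplicity $d\ge2$ contributes $E(\lambda(I(c,4\delta))+\rho)^d\le C\omega^2$, where $\omega=\omega(c,\delta)$. There are at most $Cn^{m+m'}$ tuples with $|\mathcal S|=m$ and $|\mathcal R|=m'$. Since $M\ge1$,
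$$ES(\varphi)^q\le C\sum_{m+2m'\le q}M^m(n\omega^2)^{m'}\le C(M+\sqrt n\,\omega)^q .\qquad\square$$

**Lemma 6.** *Assume A1, fix $\varepsilon>0$, and let $n^{-1/2+\varepsilon}\le\delta\le1$. There are random variables $G_n^\delta(c)$ and $B_n(\delta)$ such that $\sup_c|G_n(c)-G_n^\delta(c)|\le B_n(\delta)$ and, for every even $q$,*
$$\|G_n^\delta(c)\|_q\le C_q\big(M+\sqrt n\,\omega(c,\delta)\big)\log n,\qquad EB_n(\delta)\le Cn^{3/2-p}\delta^{-p}\log n .$$

**Proof of Lemma 6.** Choose smooth functions $\chi,\Theta:\mathbb R\to[0,1]$ such that $\chi=1$ on $[-1,1]$, $\chi=0$ outside $(-2,2)$, $\Theta=0$ on $(-\infty,-1]$ and $\Theta=1$ on $[1,\infty)$. Let $G_n^\delta(c)=S(\varphi)$, where
$$\varphi(u,w)=\chi(w/\delta)\big[\mathbb I\{u\le c+w\}-\mathbb I\{u\le c\}\big].$$
Put $\rho_j=2^{-j}\delta$, and let $m\le\log_2n$ be the last index with $\rho_m\ge M/n$. With $v=c+w-u$, define
$$\begin{aligned}
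\varphi_0&=\chi(w/\delta)\,[\Theta(v/\delta)-\mathbb I\{u\le c\}],\\
\varphi_j&=\chi(w/\delta)\,[\Theta(v/\rho_j)-\Theta(v/\rho_{j-1})],\qquad1\le j\le m,\\
\varphi_*&=\chi(w/\delta)\,\chi(v/\rho_m).
\end{aligned}$$
Lemma 5 applies to $\varphi_j$ with $\rho=\rho_j$, $0\le j\le m$, and to $\varphi_*$ with $\rho=\rho_m$, with a common constant $C_0$. Moreover, $|\varphi-\sum_{j=0}^m\varphi_j|\le\varphi_*$ and $\bar\varphi_*\le C\rho_m\le CM/n$. Hence
$$|S(\varphi)|\le\sum_{j=0}^m|S(\varphi_j)|+|S(\varphi_*)|+CM,$$
which gives the first bound.

Let $D_s=\sup_u|\sum_i(\mathbb I\{e_i(s)\le u\}-F(u))|$. We may take
$$B_n(\delta)=2\int D_s\,\mathbb I\{|b(s)|>\delta\}\,ds .$$
We have $D_s\le n$, and the Dvoretzky–Kiefer–Wolfowitz inequality [12] gives $P(D_s>\sqrt n\log n)\le2\exp(-2\log^2n)$. The second bound now follows from (A.5). $\square$

**Proof of Theorem 1.** Put $h=k_n/n$, and let $J_n\subset J$ be an $h^2$-net of $J$ with at most $Cn$ points. For $y\in J_n$, consider the two radii
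$$r=\frac{h}{2(f(y)\pm K_1h)},$$
where $K_1$ will be chosen below. For large $n$ they lie in $[h/C_1,C_1h]$, with $C_1$ independent of $K_1$. By (3), uniformly in $y$, we have $\|L_r(y)\|_2\le C$ and $\omega(y\pm r,h)\le Ch$. We bound the three terms of (A.2), simultaneously for these $y$ and $r$, outside events with summable probabilities.

First, $L_r(y)\le C/h$, so Bernstein's inequality gives
$$P\Big(\Big|\frac1n\sum_iL_{r,i}(y)-f_r(y)\Big|>h\Big)\le2\exp(-nh^2/C).$$
Since $\beta>1/2$, this remains summable after a union bound over $J_n$. Also, $|f_r(y)-f(y)|\le Ch$.

Second, $f_r$ is bounded and Lipschitz uniformly in $r$. The middle term of (A.2) is therefore at most $Ch+C\int\mathbb I\{|b(s)|>h\}\,ds$ in modulus. By (A.5), Lemma 6 and Markov's inequality,
$$P\Big(\int\mathbb I\{|b(s)|>h\}\,ds>h\Big)+P\big(B_n(h)>nh^2\big)\le Cn^{1-p}h^{-p-1}\le Cn^{2-(p+1)\beta}.$$
This is summable, because $(p+1)\beta>(p+2)/2\ge3$.

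Third, the assumption on $\beta$ implies $(M+\sqrt n\,h)\log n\le Cn^{-\varepsilon}nh^2$ for some $\varepsilon>0$. Lemma 6 gives
$$P\big(|G_n^h(y\pm r)|>nh^2\big)\le C_qn^{-\varepsilon q},$$
which is summable after the union bound if $q$ is large.

Outside these events, $|\tilde f(r)-f(y)|\le C_2h$, with $C_2$ independent of $K_1$. Take $K_1>C_2$. Then (A.1) gives $|\hat f_{X_t}(\mu(t)+y)-f(y)|\le K_1h$ for all $y\in J_n$.

In particular, $H_n$ is of exact order $h$ on $\mu(t)+J_n$. By its definition, $H_n$ is 1-Lipschitz in $x$. Moving $x$ by at most $h^2$ from a point of this net therefore changes $\hat f_{X_t}=h/(2H_n)$ by at most $Ch$. Since $f$ is Lipschitz, the theorem follows. $\square$

The logarithm in Lemma 6 is too large for a limit law under A3 alone. The next lemma removes it for the first moment.

**Lemma 7.** *Assume A1 and $n\ge3$. For all $c\in\mathbb R$ and $\delta>0$,*
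$$E|G_n(c)|\le C\Big(M+\sqrt n\,\|\lambda(I(c,\delta))\|_2+\big(n^{1-p/2}\delta^{1-p}\big)^{1/2}\Big). \tag{A.9}$$
*If A4 also holds, then $E|G_n(c)|\le C(1+|c|)$.*

**Proof of Lemma 7.** Let $\psi(u,w)=\mathbb I\{u\le c+w\}-\mathbb I\{u\le c\}-F(c+w)+F(c)$. Then
$$|\psi(u,w+z)-\psi(u,w)|\le\mathbb I\{|u-c-w|\le|z|\}+C|z|. \tag{A.10}$$
Put $b_i=b-Z_i/n$, $b_{12}=b-(Z_1+Z_2)/n$, and
$$Y_i=\int\psi(e_i(s),b_i(s))\,ds\quad(i\le n),\qquad Y_i^\circ=\int\psi(e_i(s),b_{12}(s))\,ds\quad(i=1,2).$$
By (A.10),
$$E\Big|G_n(c)-\sum_iY_i\Big|\le C+n\int P\big(|e_1(s)-c-b_1(s)|\le|Z_1(s)|/n\big)\,ds. \tag{A.11}$$
Both $Y_i$ and $Y_i^\circ$ have mean zero given the curves other than $e_i$. In addition, $Y_1^\circ$ does not depend on $e_2$, and $Y_2^\circ$ does not depend on $e_1$. Hence
$$E\Big(\sum_iY_i\Big)^2=nEY_1^2+n(n-1)E[(Y_1-Y_1^\circ)(Y_2-Y_2^\circ)]. \tag{A.12}$$
Bounding a conditional variance by a conditional second moment, we also get
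$$EY_1^2\le E\Big(\int\mathbb I\{|e_1(s)-c|\le|b_1(s)|\}\,ds\Big)^2. \tag{A.13}$$

*The general bound.* Splitting according to whether $|Z_1(s)|\le M$ shows that (A.11) is at most $C+Cn(M/n+M^{-p})\le CM$.

In (A.13), split according to whether $|b_1(s)|\le\delta$. Jensen's inequality, the independence of $e_1$ and $b_1$, and the Marcinkiewicz–Zygmund bound $E|b_1(s)|^p\le Cn^{-p/2}$ give
$$EY_1^2\le2\|\lambda(I(c,\delta))\|_2^2+Cn^{-p/2}\delta^{1-p}.$$

For the cross term in (A.12), fix $s,s'$ and condition on $e_3,\dots,e_n$. Put $\zeta_2=|Z_2(s)|$, $\zeta_1=|Z_1(s')|$, and
$$E_1=\{|e_1(s)-c-b_{12}(s)|\le\zeta_2/n\},\qquad E_2=\{|e_2(s')-c-b_{12}(s')|\le\zeta_1/n\}.$$
Since $e_1$ and $e_2$ are independent, $P(E_1\cap E_2,\ \max(\zeta_1,\zeta_2)\le M)\le C(M/n)^2$. Integrating $e_2$ first gives
$$P(E_2,\ \zeta_1>M)\le\frac Cn E[\zeta_1;\zeta_1>M]\le\frac{CM^{1-p}}n=C(M/n)^2,$$
and the same bound holds with the indices exchanged. Thus $P(E_1\cap E_2)\le C(M/n)^2$. Next,
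$$E[\mathbb I_{E_1}\zeta_1/n]\le\frac MnP(E_1)+\frac1nE[\zeta_1;\zeta_1>M]\le C(M/n)^2,$$
and again the indices may be exchanged. Finally, $E\zeta_1\zeta_2/n^2\le C/n^2$. By (A.10), the last term of (A.12) is at most $CM^2$. This proves (A.9).

*The bound under A4.* For deterministic measurable functions $\alpha$ and $d\ge0$,
$$E\Big(\int\mathbb I\{|e(s)-\alpha(s)|\le d(s)\}\,ds\Big)^2\le4\iint\kappa(s,s')d(s)d(s')\,ds\,ds'. \tag{A.14}$$
Apply this conditionally on $e_2,\dots,e_n$. Together with (A.13) and (A.10), it gives $EY_1^2\le C/n$ and $E(Y_1-Y_1^\circ)^2\le C/n^2$. By the Cauchy–Schwarz inequality, (A.12) is bounded.

It remains to bound (A.11). Put $d(s)=1+|c|+|b_1(s)|$. On the event appearing there, $|Z_1(s)|\le2(d(s)+|e_1(t)|)$. There are two cases.

If $|e_1(t)|\le d(s)$, then $|e_1(s)-c-b_1(s)|\le4d(s)/n$. This has probability at most $C(1+|c|)/n$.

Otherwise, for some $j\ge0$ we have $2^j<|e_1(t)|\le2^{j+1}$ and $|e_1(s)-c-b_1(s)|\le2^{j+3}/n$. By Cauchy–Schwarz and (A.14), the integral over $s$ of the probability of this event is at most $C2^{-jp/2}2^j/n$. Since $p>2$, the sum over $j$ is at most $C/n$.

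Hence (A.11) is at most $C(1+|c|)$. $\square$

**Proof of Theorem 2.** Write $h=h_n$. By A3, the sequence $\sigma_n$ is bounded and, for each $c>0$,
$$h^{-2}E\lambda(I(y,ch))^2\to4c^2(\tau^2+f(y)^2).$$
Since $(u-v)^2\le u^2-v^2$ for $u\ge v\ge0$, it follows that, for $0<\varepsilon<1$,
$$\limsup_n\ h^{-2}E\lambda\big(I(y,(1+\varepsilon)h)\setminus I(y,(1-\varepsilon)h)\big)^2\le C\varepsilon. \tag{A.15}$$
Fix $z\in\mathbb R$ and let
$$r=r_n=\frac{k_n}{2n(f(y)+z\sigma_n/\sqrt n)} .$$
Then $r/h\to1$, so (A.15) implies $\|L_r(y)-L_h(y)\|_2\to0$.

We claim that $G_n(y\pm r)=o_P(\sqrt n\,h)$. In case (b), this follows from Lemma 7 and $\sqrt n\,h\to\infty$. In case (a), use (A.9) with $\delta=\varepsilon h/2$. The hypothesis gives $M=o(\sqrt n\,h)$ and $n^{-p/2}h^{-p-1}\to0$. For large $n$, the intervals $I(y\pm r,\delta)$ lie in the set appearing in (A.15). Therefore
$$\limsup_n\frac{E|G_n(y\pm r)|}{\sqrt n\,h}\le C\sqrt\varepsilon,$$
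and the claim follows on letting $\varepsilon\to0$.

Since $r^2=o(n^{-1/2})$ and $E\int b^2\le C/n$, formulas (A.2) and (A.3) now give
$$\sqrt n(\tilde f(r)-f(y))=\frac1{\sqrt n}\sum_{i=1}^n\big[L_{h,i}(y)-f_h(y)+f'(y)V_i\big]+o_P(1).$$
Lindeberg's condition holds because $|L_h(y)-f_h(y)|\le1/(2h)=o(\sqrt n)$, the variable $V$ is square integrable, and $\liminf\sigma_n>0$. By (A.1),
$$P\big(\sqrt n(\hat f_{X_t}(x)-f(y))\ge z\sigma_n\big)=P\big(\sqrt n(\tilde f(r)-f(y))\ge z\sigma_n\big)\to P(\mathcal N(0,1)\ge z).$$

Finally, a sequence that is bounded in $L^2$ and converges in probability also converges weakly in $L^2$. Thus $E[L_h(y)V]\to E[\ell(y)V]$ under the last hypothesis, which gives the limit of $\sigma_n^2$. $\square$

**Proof of Theorem 3.** Put $a_n=(\log\log n/n)^{1/2}$, and omit the argument $y$ from $L_r$ and $\ell$. Fix $\beta'\in(\frac12+\frac1{p+1},\beta)$ and $\eta\in(0,1)$. Choose $r_0\le1$ so that $I(y,r_0)$ lies in the neighborhood of A5 and $\|L_r-\ell\|_2\le\eta$ for $r\le r_0$. Constants without a subscript $\eta$ do not depend on $\eta$. By A5,
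$$\|L_r-L_{r'}\|_2\le C(r'/r-1),\qquad r\le r'\le r_0. \tag{A.16}$$

*Step 1: the empirical term.* Let $N=2^m$ and $N/2<n\le N$. For $0\le j\le m$, define the nested grids
$$\Gamma_{m,j}=\{r_0\exp(-\eta\,l2^{-j}):l=0,1,\dots\}\cap[N^{\beta'-1},r_0].$$
The grid $\Gamma_{m,j}$ has at most $C_\eta2^jm$ points. Link each point of $\Gamma_{m,0}$ to $r_0$. For $j\ge1$, link each $r\in\Gamma_{m,j}$ to the smallest $r'\ge r$ in $\Gamma_{m,j-1}$.

For a link at level $j$, the centered variable $L_r-L_{r'}-E(L_r-L_{r'})$ is bounded by $N^{1-\beta'}$. Its standard deviation is at most $C\eta2^{-j}$, by the choice of $r_0$ for $j=0$ and by (A.16) for $j\ge1$.

Apply (A.4) to every link, with $z=j+3\log m$. The total failure probability is at most $C_\eta m^{-2}$. Along any chain the thresholds add up to at most
$$C\eta\sqrt{N\log m}+CN^{1-\beta'}m^2 .$$
We now use the Borel–Cantelli lemma, and the Hartman–Wintner law of the iterated logarithm [8] for $L_{r_0}-\ell$. They give, almost surely,
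$$\limsup_n\ a_n^{-1}\max_{r\in\Gamma_{m,m}}\Big|\frac1n\sum_{i=1}^n\big[L_{r,i}-f_r(y)-\ell_i+f(y)\big]\Big|\le C\eta. \tag{A.17}$$

*Step 2: the remaining terms.* Consider only the grid points $r\in\Gamma_{m,m}$ with $r\le2n^{-1/4}/f(y)$. For these, the bias $f_r(y)-f(y)$ is $O(n^{-1/2})=o(a_n)$.

Doob's inequality for the submartingale $\int(\sum_{i\le n}Z_i)^2$ gives
$$P\Big(\max_{n\le N}\int\Big(\sum_{i\le n}Z_i\Big)^2>N^{5/4}\Big)\le CN^{-1/4}.$$
Summing over $N=2^m$ shows that $\int b^2=O(n^{-3/4})$ almost surely. Also $\bar V_n=O(a_n)$ almost surely. Hence the right side of (A.3) is $o(a_n)$.

Apply Lemma 6 with $\delta=M/\sqrt n$. Since $p>3$, the probabilities
$$P(B_n(\delta)>M)\le Cn^{(1-p)/2}\log n$$
are summable. By A5, $\sqrt n\,\omega(y\pm r,\delta)\le CM$ for large $n$. There are at most $C_\eta n\log n$ grid points. Taking $q$ large, we obtain, for every $\varepsilon>0$,
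$$\max_r\big(|G_n(y+r)|+|G_n^-(y-r)|\big)=O(Mn^\varepsilon)\quad\text{a.s.}$$
As $nr\ge n^{\beta'}/2$, the last term of (A.2) is $o(n^{-1/2})$ uniformly on the grid.

*Step 3: conclusion.* Let $\theta_n=f(y)+\bar\xi_n$, so that $\theta_n\to f(y)$ almost surely. By Steps 1 and 2, almost surely for large $n$, we have $|\tilde f(r)-\theta_n|<C\eta a_n$ at the grid points considered.

Consecutive grid points have ratio at most $1+2/n$, and $r\tilde f(r)$ is nondecreasing. After increasing $C$, the same inequality therefore holds for all
$$\frac{n^{\beta-1}}{4f(y)}\le r\le\frac{n^{-1/4}}{f(y)} .$$
For large $n$, this range contains $k/(2na)$ whenever $n^\beta\le k\le n^{3/4}$ and $a=\theta_n\pm C\eta a_n$. The equivalence (A.1) holds pathwise, so $|\hat f_{X_t}(x)-\theta_n|\le C\eta a_n$ for all these $k$. Letting $\eta\to0$ along a sequence proves (4). The last assertion follows from the Hartman–Wintner theorem applied to the $\xi_i$. $\square$

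**Proof of Theorem 4.** By Remark 1, A5 holds and
$$\operatorname{var}\ell(y)=\iint\big(f_{ss'}(y,y)-f(y)^2\big)\,ds\,ds'.$$
Let $r=r_n>0$ be any sequence with $r^2=o(n^{-1/2})$. Put $U_i=e_i-\bar e_n$ and
$$Q_n(v)=\frac1{2nr}\sum_i\int\mathbb I\{|U_i(s)-v|\le r\}\,ds,\qquad W_n=\frac1n\sum_i\Big(L_{r,i}(y)+f'(y)\int e_i\Big).$$
Then $\tilde f(r)=Q_n(y-\bar e_n(t))$.

Let $v_n\to y$ be deterministic, and put $\nu=\operatorname{var}\ell(y)-\bar\varrho f'(y)^2$. We claim that
$$n\operatorname{var}Q_n(v_n)\to\nu,\qquad n\operatorname{cov}(Q_n(v_n),W_n)\to\nu,\qquad n\operatorname{var}W_n\to\nu. \tag{A.18}$$
The residuals are independent of $\bar e_n$, so the linear part of $W_n$ does not contribute to the covariance. Moreover,
$$\operatorname{cov}(U_i(s),U_j(s'))=\operatorname{cov}(U_i(s),e_j(s'))=\big(\mathbb I\{i=j\}-1/n\big)\varrho(s,s').$$

For $i=j$, the densities of these pairs are bounded by $C(1-\varrho^2)^{-1/2}$ and converge locally uniformly to $f_{ss'}$. By dominated convergence, the diagonal terms contribute $\operatorname{var}\ell(y)$ to each of the first two limits.

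For $i\ne j$, recall that the derivative of a bivariate normal density $g(u,u')$ with respect to the covariance is $\partial_u\partial_{u'}g$. The joint density minus the product of its marginals is therefore
$$-n^{-1}\varrho(s,s')f'(u)f'(u')+O(n^{-2}),$$
uniformly in all arguments. Thus the off-diagonal terms contribute $-\bar\varrho f'(y)^2$.

For any centered variable $Y$ that is jointly Gaussian with $e$, Gaussian regression and the identity $yf(y)=-f'(y)$ give
$$E[\ell(y)Y]=\lim_{r\to0}E[L_r(y)Y]=-f'(y)\operatorname{cov}\Big(\int e,\,Y\Big). \tag{A.19}$$
Taking $Y=\int e$ proves the third limit in (A.18).

It follows that $n\operatorname{var}(Q_n(v_n)-W_n)\to0$. Also $EQ_n(v)=f(v)+O(r^2+1/n)$ uniformly in $v$, and $EW_n=f(y)+O(r^2)$. Hence
$$\sqrt n\,\|Q_n(v_n)-f(v_n)-W_n+f(y)\|_2\to0. \tag{A.20}$$
Comparing with the constant sequence $y$, we get
$$\sqrt n\,\|Q_n(v_n)-f(v_n)-Q_n(y)+f(y)\|_2\to0$$
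for every deterministic $v_n\to y$. The variable $\bar e_n(t)$ tends to zero almost surely and is independent of $Q_n(\cdot)$. Conditioning on it, and then using (A.20) at $y$, gives
$$\tilde f(r)=f(y-\bar e_n(t))+W_n-f(y)+o_P(n^{-1/2})=f(y)+\bar\xi_n+o_P(n^{-1/2}),$$
with $\xi$ as in Theorem 3. By (A.19) with $Y=V$,
$$E\xi^2=\operatorname{var}\ell(y)+f'(y)^2\Big(\operatorname{var}V-2\operatorname{cov}\Big(\int e,V\Big)\Big)=\operatorname{var}\ell(y)+(1-\bar\varrho)f'(y)^2 .$$
The theorem follows from the central limit theorem and (A.1), on taking $r=k_n/\{2n(f(y)+z/\sqrt n)\}$ for each fixed $z$. $\square$
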